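# Optimal Multi-Agent Reward Assignment from Local Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative Q-learning (CollaQ) models teamwork as an assignment of $M$ rewards to $K$ agents. Its main theorem says that an agent can choose its own rewards locally with optimality gap $(\gamma^C+\gamma^D)R_{\max}MK$. However, the theorem treats one agent at a time, and it is informative only when that agent's neighbors are well separated from the rest of the team. In this work, we give one local rule that all agents can follow simultaneously. It needs no separation, and its observation radius is independent of $K$, $M$ and the map. In the separated case, the original gap improves by a factor of at least $\max\{K,(1-\gamma)M\}$. We also determine what any rule with radius $L$ can guarantee. For a target fraction $\alpha$ of the optimal value, the best worst-case additive error per agent is $\exp(-\Theta(\sqrt{L\log L}))$ if $\alpha<1-1/e$, is $L^{-\Theta(1)}$ if $\alpha=1-1/e$, and does not vanish if $\alpha>1-1/e$. Passing the threshold requires observing a constant fraction of the whole team.

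## 1 Introduction

Decentralized execution is a basic requirement in multi-agent reinforcement learning (MARL). An agent sees a few teammates and must decide which rewards to pursue and which to leave to others. Zhang et al. (2020) model this decision as an optimization over *perceived rewards*. They prove that each agent has a local assignment that extends to a nearly optimal global one, and they base CollaQ on this theorem.

The theorem leaves three issues open. **(1)** The global extension is built separately for each agent, so the assignments of different agents need not be feasible together. **(2)** The gap is small only if unobserved agents are far from the rewards near observed agents. An evenly spread team need not have such a buffer at any observation radius. **(3)** The gap carries the factor $MK$, although the optimal value is at most $KR_{\max}/(1-\gamma)$.

In this paper, the *key* observation is that agents can settle a contested reward without knowing the global optimum. It is enough to agree on the probabilities with which they pursue it. These probabilities come from a concave program. We solve it by local ascent, with step sizes that grow quickly wherever an agent keeps changing its claim.

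The resulting rule addresses all three issues (Theorem 1). A reward that $k$ groups can reach is charged essentially a fraction $(1-1/k)^k$ of its optimal value. This is zero for $k=1$ and always below $1/e$. We show that **(a)** this fraction is optimal for every $k$, and **(b)** for every fixed ratio below $1-1/e$, the radius needed for a small additive error is optimal up to a constant factor (Theorem 2 and Proposition 1). In particular, without separation, neither near-optimality nor exponential decay in the radius is possible in general.

**Related Works.** The closest later guarantees in MARL use information from beyond a fixed radius. DeWeese and Qu (2024, 2025) obtain exponentially small gaps when states are shared along arbitrarily long chains of mutually visible agents. Wang et al. (2026) bound the loss of subteams chosen by a central dispatcher. In distributed computing, local LP solvers (Kuhn et al., 2016) can be combined with the rounding of Dobzinski and Schapira (2006) and Feige (2009). That route gives the ratio $1-1/e-\epsilon$ on bounded-degree instances, with a radius that depends on the degrees. Our radius is of optimal order, and it does not depend on how many agents contest a reward or how many states a transition can reach.

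## 2 Decentralized Multi-Agent Reward Assignment

**Basic Setting.** There are $K$ agents, a finite state set $S$, a finite action set $A$ with $|A|\ge2$, and a discount $\gamma\in(0,1)$. Agent $i$ has its own transition kernel, a preference $\mathbf w_i>0$ and a current state $s_i$. A *site* is a state-action pair $x$ with external reward $r_e(x)>0$. There are $M$ sites, and all other pairs have reward zero. A finite horizon is modeled by putting time into the state.

Let $V_i(s_i;\mathbf r_i)$ be the optimal value of agent $i$ under the perceived reward $\mathbf r_i\ge0$. The problem of Zhang et al. (2020) is to choose $R=[\mathbf r_1,\dots,\mathbf r_K]$ to maximize

$$J(R)=\sum_{i=1}^K V_i(s_i;\mathbf r_i)\qquad\text{s.t.}\quad\sum_{i=1}^K\mathbf w_i\odot\mathbf r_i\le\mathbf r_e. \tag{1}$$

Put $R_{\max}=\max_{i,x}r_e(x)/w_i(x)$. Fix an optimum $R^*$ and deterministic optimal policies $\pi_i^*$ for it. Let $J_x^*$ be the part of $J(R^*)$ that these policies collect at site $x$.

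Set $\nu=1$ if no trajectory can visit a site twice, and $\nu=1/(1-\gamma)$ otherwise. The proof of Zhang et al. ties each site to one time step, which is the case $\nu=1$.

Sec. 2.1 defines local rules, Sec. 2.2 states the results, and Sec. 2.3 gives the algorithm. Proofs are in Appendix A.

### 2.1 Basic Assumption

Join two states by an undirected edge if some agent can move from one to the other in one step. Observation is measured by distance in this graph.

**Assumption 1.** *The environment, including $K$ and all kernels and preferences, is known. Each agent has an independent random seed. In a **rule of radius $L$**, agent $i$ computes $\hat{\mathbf r}_i$ from the indices, states and seeds of the agents within distance $L$ of it. The matrix $\hat R$ formed by these columns must be feasible for every joint state and all seeds.*

To cover the original theorem as well, we allow agents to plan in groups. Fix a planning depth $h$ and a partition of the agents into groups. An agent *reaches* a site if it can be there after fewer than $h$ steps. A group reaches whatever its members reach, and two groups are *adjacent* if they reach a common site.

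Let $k_x$ be the number of groups that reach $x$. The site is *contested* if $k_x\ge2$. Let $K'\le K$ be the number of agents that reach a contested site.

### 2.2 How Good Can a Local Assignment Be?

**Theorem 1.** *For all integers $h\ge1$ and $T\ge16$ and every partition into groups, there is a randomized assignment $\hat R$ such that (1) each column $\hat{\mathbf r}_i$ depends only on the groups within $T+2$ adjacency hops of the group of $i$, (2) $\hat R$ is always feasible, and (3) at every joint state,*

$$J(R^*)-\mathbb EJ(\hat R)\le\sum_{x:\,k_x\ge2}\Big[\Big(1-\frac1{k_x}\Big)^{k_x}+\epsilon\Big]J_x^*+\gamma^hR_{\max}\Big(\min\Big\{\nu M,\frac K{1-\gamma}\Big\}+\frac{K'}{1-\gamma}\Big),$$

*where*

$$\epsilon=\frac{13}{T^{1/4}}+\frac{4h\ln(|A|/\gamma)}{T\ln T}.$$

The original theorem corresponds to two groups and no contested site. There, $\mathbf s_i^{\rm local}$ is a set of agents containing $i$. Every other agent needs at least $D$ steps to get to any site within $C$ steps of a local agent.

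**Corollary 1.** *In this setting, there is a deterministic $\hat{\mathbf r}_i$ that depends only on $\mathbf s_i^{\rm local}$ and is a column of a feasible $\hat R$ with*

$$J(\hat R)\ge J(R^*)-\gamma^{\min\{C+1,D\}}R_{\max}\min\Big\{\nu M,\frac K{1-\gamma}\Big\}.$$

Without separation, let every agent be its own group. Adjacent agents are within distance $2h$, so Theorem 1 gives a rule of radius $2h(T+2)$ with

$$\mathbb EJ(\hat R)\ge\Big(1-\frac1e-\epsilon\Big)J(R^*)-\frac{2\gamma^h}{1-\gamma}KR_{\max}. \tag{2}$$

Say that a rule has *ratio $\alpha$ and error $\delta$* if $\mathbb EJ(\hat R)\ge\alpha J(R^*)-\delta KR_{\max}$ at every joint state. For fixed $\gamma$ and $|A|$, let $\delta_\alpha(L)$ be the infimum of all $\delta$ such that every environment has a rule of radius $L$ with ratio $\alpha$ and error $\delta$.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $|A|\ge2$ and $\alpha\in(0,1]$. As $L\to\infty$,*

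$$\delta_\alpha(L)=\begin{cases}\exp\big(-\Theta(\sqrt{L\log L})\big),&\alpha<1-1/e,\\ L^{-\Theta(1)},&\alpha=1-1/e,\\ \Theta(1),&\alpha>1-1/e.\end{cases}$$

*In the last case, there are $c>0$ and environments with arbitrarily large $K$ in which the error is at least $c$, even if each agent may adaptively read the states of any $cK$ agents.*

The unusual exponent has a simple source. Error $\gamma^h$ forces agents to consider up to $|A|^h$ action sequences. Resolving conflicts among them takes about $h/\log h$ hops, and a hop can have length about $h$. Hence $L$ is about $h^2/\log h$.

The coefficient of each site in Theorem 1 is also optimal.

**Proposition 1.** *Let $k\ge2$ and $\alpha>1-(1-1/k)^k$. There is $c>0$ such that, for every $L$, some environment has the following property. Every rule of radius $L$ has $\mathbb EJ(\hat R)\le\alpha J(R^*)-cKR_{\max}$ at some joint state in which at most $k$ agents can visit each site.*

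All lower bounds use identical agents with $\mathbf w_i=\mathbf 1$. They remain true with shared randomness.

**Limitation.** We do not determine the power of $L$ at $\alpha=1-1/e$. Like the original theorem, our results concern the information needed to optimize Eqn. 1, and they make no claim about running time or learning. The value guarantee of Theorem 1 is in expectation, while feasibility always holds.

### 2.3 Local Ascent with Adaptive Step Sizes

**Slicing the Rewards.** For a policy $\pi$ of agent $i$, define

$$\mu_i^\pi(x)=\frac{r_e(x)}{w_i(x)}\sum_{t\ge0}\gamma^t\Pr{}_\pi[\text{the state-action pair at time }t\text{ is }x].$$

Let $\bar\mu_i^\pi(x)$ be the same sum over $t<h$. For each site $x$, list zero and all possible values of $\bar\mu_i^\pi(x)$ as $0=z_0<z_1<\cdots$. Here we range over all agents, start states and deterministic $h$-step policies, so the list is finite and depends only on the environment.

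A *slice* is a pair $v=(x,l)$ with $l\ge1$. Its thickness is $\tau_v=z_l-z_{l-1}$. A *plan* of a group consists of a deterministic $h$-step policy for each member. It *covers* $v$ if some member has $\bar\mu_i^{\pi_i}(x)\ge z_l$. The total thickness covered by the plans of all groups is therefore $\sum_x\max_i\bar\mu_i^{\pi_i}(x)$.

Let $k_v$ be the number of groups able to cover $v$, so $k_v\le k_x$. Discard slices with $k_v=0$, and call $v$ *shared* if $k_v\ge2$. Group $g$ has one coordinate for each slice it can cover. Let $\mathcal Y_g$ be the convex hull of the indicators of all sets of slices that a single plan covers, including subsets. This polytope is closed under lowering coordinates toward zero.

**Objective.** For $y_g\in\mathcal Y_g$, put

$$Y_v=\sum_gy_{gv},\qquad\phi_k(Y)=1-(1-Y/k)^k,\qquad\Phi(y)=\sum_v\tau_v\phi_{k_v}(Y_v).$$

**Overall Procedure.** Ties are broken by fixed rules.

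1. Let $y_g^0$ maximize $\sum_v\tau_vy_v$ among the vectors in $\mathcal Y_g$ that vanish on shared slices. On shared slices, set $b_{gv}^0=\eta:=(\gamma/|A|)^h$.

2. For $t=0,\dots,T-1$, put $Z_v^t=1+\sum_gb_{gv}^t$ and $p_{gv}^t=b_{gv}^t/Z_v^t$. All groups update in parallel:

$$y_g^{t+1}\in\arg\max_{y\in\mathcal Y_g}\ \sum_v\tau_v\phi'_{k_v}(Y_v^t)\,y_v-2\sum_{v\text{ shared}}\tau_v\frac{(y_v-y_{gv}^t)^2}{p_{gv}^t+y_{gv}^t}. \tag{3}$$

   Then, on shared slices,

$$\rho_{gv}^t=\frac{4(y_{gv}^{t+1}-y_{gv}^t)}{p_{gv}^t+y_{gv}^t},\qquad b_{gv}^{t+1}=b_{gv}^t\big(1+\sqrt T\,(\rho_{gv}^t)^2\big). \tag{4}$$

3. Each group independently samples a plan that covers each slice $v$ with probability at least $y_{gv}^T$. Each site $x$ is *awarded* to one agent with the largest positive $\bar\mu_i^{\pi_i}(x)$, if there is one. That agent gets $\hat r_i(x)=r_e(x)/w_i(x)$, and the others get zero.

## 3 Related Work

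Decay of influence with distance underlies scalable learning on fixed networks (Qu et al., 2022). Theorem 2 concerns a different quantity, namely the loss of the best jointly feasible local assignment against the centralized optimum.

Each $V_i$ is a maximum of linear functions, so Eqn. 1 is a welfare problem with fractionally subadditive valuations. The independent rounding in Step 3 and the constant $1-(1-1/k)^k$ come from that literature (Dobzinski and Schapira, 2006; Feige, 2009). Yoshida (2011) shows that LP integrality gaps govern constant-time approximation of bounded-degree constraint satisfaction. This is the closest precedent for our threshold.

Kuhn et al. (2016) prove an $\Omega(\log\Delta/\log\log\Delta)$ round lower bound for approximate matching and vertex cover in graphs of degree $\Delta$. Bar-Yehuda et al. (2017) match it for vertex cover by using large multiplicative steps, an idea we reuse in Eqn. 4. The separable bound behind Eqn. 3 follows De Pierro (1995), and coordinate-wise adaptive steps are familiar from Duchi et al. (2011).

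Our first lower bound adapts the indistinguishability argument of Kuhn et al., with graph lifts as in Coupette and Lenzen (2021). Layered graphs with balanced degrees also appear in Behnezhad et al. (2023). We must additionally handle a known environment, an issue that Balliu et al. (2024) treat for other problems. Our second lower bound combines coverage gadgets in the spirit of Feige (1998) with the local-independence method of Bogdanov et al. (2002) and Benabbas et al. (2012).

Lastly, low-diameter decompositions give near-optimal solutions to packing problems when the radius may grow logarithmically with the network size (Chang and Li, 2023). The radii studied here do not grow with the team.

## 4 Conclusion

In this work, we give a local reward assignment that is feasible for all agents at once and requires no separation between them. It sharpens the guarantee behind CollaQ and extends it to arbitrary joint states. With a radius independent of the team, $1-1/e$ is the best possible ratio. Below this ratio, the optimal error is a stretched exponential in the radius.

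## A Proof and Lemmas

### A.1 Lemmas

Call $\theta_i(x)=w_i(x)r_i(x)/r_e(x)$ the *share* of agent $i$ at $x$. Feasibility means $\sum_i\theta_i(x)\le1$, and

$$V_i(s_i;\mathbf r_i)=\max_\pi\sum_x\theta_i(x)\mu_i^\pi(x). \tag{5}$$

**Lemma 1.**

*(a) If $R$ is feasible and each $\pi_i$ is optimal for $\mathbf r_i$, then $J(R)\le\sum_x\max_i\mu_i^{\pi_i}(x)$.*

*(b) For any policies, awarding each site to a maximizer of $\mu_i^{\pi_i}(x)$ gives a feasible $R$ with $J(R)\ge\sum_x\max_i\mu_i^{\pi_i}(x)$. The same holds for truncated sums.*

*(c) We have $J_x^*=\max_i\mu_i^{\pi_i^*}(x)$. Truncating each $\mu_i^{\pi_i^*}$ after $h$ or more steps lowers $\sum_x\max_i\mu_i^{\pi_i^*}(x)$ by at most $\gamma^hR_{\max}\min\{\nu M,K/(1-\gamma)\}$.*

*Proof.* Parts (a) and (b) follow from Eqn. 5. Feasibility gives $J_x^*\le\max_i\mu_i^{\pi_i^*}(x)$. By (b) and the optimality of $R^*$, equality holds at every site.

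The truncation loss at a site is at most the largest discarded tail there, which is at most $\nu\gamma^hR_{\max}$. Also, the tails of one agent sum over all sites to at most $\gamma^hR_{\max}/(1-\gamma)$. Summing over sites or over agents gives the two bounds. ∎

**Lemma 2.** *On $[0,k]$, the function $\phi_k$ is concave, satisfies $0\le\phi_k'\le1$, and obeys*

$$\phi_k(Y')\ge\phi_k(Y)+\phi_k'(Y)(Y'-Y)-\frac{2(Y'-Y)^2}{1+Y}.$$

*For $y_1,\dots,y_k\in[0,1]$, we have $1-\prod_g(1-y_g)\ge\phi_k(\sum_gy_g)$.*

*Proof.* The last claim is the AM–GM inequality, and $\phi_1$ is the identity. For $k\ge2$,

$$\phi_k'(Y)=(1-Y/k)^{k-1}\in[0,1],\qquad-\phi_k''(Y)=(1-1/k)(1-Y/k)^{k-2}\in[0,1].$$

Moreover, $-Y\phi_k''(Y)=\Pr[\mathrm{Bin}(k-1,Y/k)=1]\le1$. Hence $\phi_k(Y)+2(1+Y)\ln(1+Y)$ is convex. Its tangent inequality gives the claim, because

$$(1+Y')\ln\frac{1+Y'}{1+Y}-(Y'-Y)\le\frac{(Y'-Y)^2}{1+Y}.\qquad∎$$

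### A.2 Thm. 1

We first bound the error of the ascent.

**Lemma 3.** *Let $y^*\in\prod_g\mathcal Y_g$ satisfy $Y_v^*\le1$ for all $v$. Put $J_c=\sum_{v\text{ shared}}\tau_vY_v^*$ and $\Gamma=\sum_{v\text{ shared}}\tau_vk_v$. Then*

$$\Phi(y^*)-\Phi(y^T)\le\epsilon J_c+\eta\Gamma.$$

*Proof.* We may assume $\Phi(y^T)\le\Phi(y^*)$. Write $\langle a,a'\rangle=\sum_{g,v}\tau_va_{gv}a'_{gv}$, and set $p=\rho=0$ on unshared slices. Put $f_{gv}^t=\phi'_{k_v}(Y_v^t)$ and $\Delta^t=y^{t+1}-y^t$.

**One step.** Optimality in Eqn. 3 gives

$$\langle f^t-\rho^t,\,y-y^{t+1}\rangle\le0\qquad\text{for all }y\in\textstyle\prod_g\mathcal Y_g. \tag{6}$$

We have $\rho_{gv}^t\le1$. Otherwise $y_{gv}^{t+1}>0$ and $f_{gv}^t-\rho_{gv}^t<0$, so lowering that coordinate would violate Eqn. 6.

On a shared slice, $\sum_gp_{gv}^t\le1$. Cauchy–Schwarz therefore gives

$$\frac{(\sum_g\Delta_{gv}^t)^2}{1+Y_v^t}\le\sum_g\frac{(\Delta_{gv}^t)^2}{p_{gv}^t+y_{gv}^t}=\frac14\sum_g\rho_{gv}^t\Delta_{gv}^t.$$

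On unshared slices $\Phi$ is linear. By Lemma 2,

$$\Phi(y^{t+1})\ge\Phi(y^t)+\langle f^t,\Delta^t\rangle-\tfrac12\langle\rho^t,\Delta^t\rangle. \tag{7}$$

Taking $y=y^t$ in Eqn. 6 now gives

$$\Phi(y^{t+1})-\Phi(y^t)\ge\tfrac12\langle\rho^t,\Delta^t\rangle\ge\tfrac18\langle p^t,(\rho^t)^2\rangle\ge0. \tag{8}$$

By concavity, $\Phi(y^*)\le\Phi(y^t)+\langle f^t,y^*-y^t\rangle$. Combining this with Eqn. 7, and with Eqn. 6 at $y=y^*$, we get

$$\Phi(y^*)-\Phi(y^{t+1})\le\langle\rho^t,y^*-y^{t+1}\rangle+\tfrac12\langle\rho^t,\Delta^t\rangle\le\langle\rho^t,y^*-y^t\rangle. \tag{9}$$

**Total movement.** The unshared part of $y^*$ is a candidate in Step 1, so $\Phi(y^*)-\Phi(y^0)\le J_c$. Summing Eqn. 8 gives

$$\mathcal E:=\sum_{t<T}\langle p^t,(\rho^t)^2\rangle\le8J_c.$$

Put $\zeta=T^{-1/4}\le1/2$. We have $Z_v^0=1+\eta k_v$ and $Z_v^{t+1}/Z_v^t=1+\zeta^{-2}\sum_gp_{gv}^t(\rho_{gv}^t)^2$. Hence

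$$U:=\sum_{v\text{ shared}}\tau_v\ln Z_v^T\le\eta\Gamma+\zeta^{-2}\mathcal E\le\eta\Gamma+8\zeta^{-2}J_c. \tag{10}$$

**The term with $y^*$.** For every $\rho\le1$,

$$\rho\le\zeta+\frac{\ln(1+\rho^2/\zeta^2)}{\ln(1+1/\zeta)}.$$

This is clear for $\rho\le\zeta$. For $\zeta<\rho\le1$, it follows from $\ln(1+\rho^2/\zeta^2)\ge\ln(1+\rho/\zeta)\ge\rho\ln(1+1/\zeta)$.

By Eqn. 4,

$$\sum_t\ln\big(1+(\rho_{gv}^t/\zeta)^2\big)=\ln(b_{gv}^T/\eta)\le\ln(1/\eta)+\ln Z_v^T.$$

Since $Y_v^*\le1$ and $\ln(1+1/\zeta)\ge\max\{1,\frac14\ln T\}$, we obtain

$$\sum_t\langle\rho^t,y^*\rangle\le T\zeta J_c+\frac{4\ln(1/\eta)}{\ln T}J_c+U. \tag{11}$$

**The term with $y^t$.** On shared slices, $-\rho^ty^t=\rho^tp^t-4\Delta^t$ and $\sum_t\Delta^t=y^T\ge0$. Also, $\sum_gp_{gv}^t=1-1/Z_v^t\le\ln Z_v^T$. By Cauchy–Schwarz,

$$-\sum_t\langle\rho^t,y^t\rangle\le\sum_t\langle\rho^t,p^t\rangle\le\sqrt{TU\mathcal E}. \tag{12}$$

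**Combining the bounds.** Average Eqn. 9 over $t$, and use the monotonicity in Eqn. 8. By Eqns. 11 and 12,

$$\Phi(y^*)-\Phi(y^T)\le\Big(\zeta+\frac{4\ln(1/\eta)}{T\ln T}\Big)J_c+\zeta^4U+\sqrt{\zeta^4U\mathcal E}.$$

Here $\zeta^4U\le\frac12\zeta^3U$ and $\sqrt{\zeta^4U\mathcal E}\le\frac12\zeta^3U+\frac12\zeta\mathcal E$. By Eqn. 10, the last two terms total at most $\eta\Gamma+12\zeta J_c$. ∎

We can now prove the theorem and its corollary.

*Proof of Theorem 1.* Each site is awarded at most once, so $\hat R$ is feasible. Step 1, each of the $T$ iterations, and Step 3 use only data from adjacent groups. This gives $T+2$ hops.

By Lemma 1(b), independence and Lemma 2,

$$\mathbb EJ(\hat R)\ge\sum_v\tau_v\Big(1-\prod_g(1-y_{gv}^T)\Big)\ge\Phi(y^T).$$

Let $\bar J_x=\max_i\bar\mu_i^{\pi_i^*}(x)\le J_x^*$. Give all slices of $x$ up to height $\bar J_x$ to the group of one maximizer. This defines $y^*\in\prod_g\mathcal Y_g$ with $Y_v^*\in\{0,1\}$. Since $(1-1/k)^k$ increases with $k$ and vanishes at $k=1$,

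$$\Phi(y^*)\ge\sum_x\bar J_x-\sum_{x:\,k_x\ge2}(1-1/k_x)^{k_x}J_x^*,\qquad J_c\le\sum_{x:\,k_x\ge2}J_x^*.$$

It remains to bound $\Gamma$. Under the uniformly random policy, a trajectory with at most $h$ actions has at least $|A|^{-h}$ times its probability under any other policy. The slices that agent $i$ can cover therefore have total thickness

$$\sum_x\max_\pi\bar\mu_i^\pi(x)\le|A|^h\sum_x\bar\mu_i^{\rm unif}(x)\le\frac{|A|^hR_{\max}}{1-\gamma}.$$

At most $K'$ agents can cover a shared slice. Hence $\eta\Gamma\le\gamma^hR_{\max}K'/(1-\gamma)$. Lemma 3 and Lemma 1(c) finish the proof. ∎

*Proof of Corollary 1.* Truncate local agents after $C+1$ steps and remote agents after $D$ steps. The two groups then reach disjoint sets of sites, so the truncated objective splits into a local part and a remote part. Each group maximizes its own part and awards its sites accordingly. The local group uses no remote state. Now apply Lemma 1(b) and (c) with $h=\min\{C+1,D\}$. ∎

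### A.3 Thm. 2: Upper Bounds

Let $\alpha<1-1/e$, and take $T=\lceil ch/\ln h\rceil$ in Eqn. 2. As $h\to\infty$, $\epsilon$ tends to $4\ln(|A|/\gamma)/c$. This is below $1-1/e-\alpha$ for a large constant $c$. The radius is $O(h^2/\log h)$, so radius $L$ allows $h=\Omega(\sqrt{L\log L})$. The error is $2\gamma^h/(1-\gamma)$.

For $\alpha=1-1/e$, take $h=\lceil\ln L/\ln(1/\gamma)\rceil$ and $T=\lfloor L/(2h)\rfloor-2$. Since $J(R^*)\le KR_{\max}/(1-\gamma)$, the error is at most $(\epsilon+2\gamma^h)/(1-\gamma)=O((\log L/L)^{1/4})$.

For larger $\alpha$, the zero assignment has error at most $1/(1-\gamma)$. ∎

### A.4 Thm. 2: Lower Bound below the Threshold

A *lift* of a graph is a graph that maps onto it, bijectively on each neighborhood. For a finite simple graph $X$, let $\widetilde X$ have vertex set $V(X)\times\mathbb F_2^{E(X)}$. For each edge $uv$ and each $z$, join $(u,z)$ to $(v,z+\mathbf 1_{uv})$. This is a lift with fibers of equal size.

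A cycle of $\widetilde X$ projects to a closed non-backtracking walk that uses every edge an even number of times. Such a walk traverses each edge of some cycle of $X$ at least twice. The girth therefore at least doubles, and iteration gives lifts of arbitrarily large girth.

**Lemma 4.** *Let $m\ge3$ and $\beta\ge1$ be integers, and put $\lambda=\beta+m$. There is a bipartite graph $G$ with girth above $2m+2$ and degrees in $[1,\lambda^{m+1}]$ that has the following properties.*

1. *For some $n$, each side has $\beta n$ vertices of type $0$ and $n$ vertices of each type $1,\dots,m$.*
2. *The type-$0$ vertices induce a perfect matching.*
3. *If $x$ has type $0$ and partner $u$, then $x$ has $\lambda$ other neighbors $u'$ such that some automorphism of its radius-$m$ ball fixes $x$ and maps $u$ to $u'$.*

*Proof.* We prescribe the number $d(a,b)$ of type-$b$ neighbors of a type-$a$ vertex, identically on both sides:

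- $d(0,0)=1$;
- $d(0,j)=\lambda^j$ and $d(j,0)=\beta\lambda^j$ for $j\ge1$;
- $d(a,j)=d(j,a)=\lambda^j$ for $1\le a\le j-2$;
- for $1\le a<m$, $d(a,a)$ brings the total degree to $\sum_{j=0}^m\lambda^j$, the degree of type $0$;
- all other entries are zero.

The entries $d(a,a)$ are nonnegative, because the rest of row $a$ sums to at most $\lambda^{a+1}+\sum_{j=a+2}^m\lambda^j$. All degrees are at most $\lambda^{m+1}$. The edge counts agree for every pair of types, so biregular bipartite graphs realize these numbers when $n=\lambda^{m+1}$. Take a lift of large girth. Properties 1 and 2 hold.

For $0\le t<m$, write $a\sim_tb$ if $a=b$ or $a,b\le m-t$. Suppose that $t\ge1$ and $a\sim_tb$. Then vertices of types $a$ and $b$ have equally many neighbors in each class of $\sim_{t-1}$. Indeed, if $a\ne b$, both have $\lambda^j$ neighbors of each type $j\ge m-t+2$, and their total degrees agree.

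Now take edges $xu$ and $x'u'$ whose types satisfy $x\sim_tx'$ and $u\sim_tu'$. We claim that the depth-$t$ branch at $u$ away from $x$ is isomorphic to the one at $u'$ away from $x'$. This is trivial for $t=0$. For $t\ge1$, pair the remaining neighbors of $u$ and $u'$ within classes of $\sim_{t-1}$, and use induction.

Since $0\sim_{m-1}1$, the branch at the partner of $x$ can be swapped with the branch at any of its $\lambda$ neighbors of type $1$. ∎

*Proof of the lower bound.* Take $G$ from Lemma 4 with $\beta=\lceil6m/\alpha\rceil$. Put $h=\lceil(m+1)\log_2\lambda\rceil$ and $L=h(m-2)$.

**Environment.** Let $X$ be a lift, of girth above $2m+2$, of the complete bipartite graph on the two sides of $G$. Let $H=\widetilde X$. Each right vertex of $H$ is a state at which one action pays $1$. From there the agent moves to a private absorbing state.

There is a start state $(u,F)$ for each left vertex $u$ and each nonempty set $F$ of at most $2^h$ neighbors of $u$. It is the root of a private binary decision tree of depth $h$. From each leaf, a private path of $h$ steps leads to a member of $F$, and every member is used. Extra actions duplicate a transition and pay nothing.

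An agent at $(u,F)$ has value $\gamma^{2h}\max_{x\in F}\theta_i(x)$. The distance between start states $(u,F)$ and $(u',F')$ is at least $h\cdot\mathrm{dist}_H(u,u')$.

**Joint state.** Choose a uniform side-preserving permutation $\omega$ of $V(G)$. Let $E_\omega$ be the set of edges of $X$ lying over edges of $\omega(G)$. Choose a uniform coset of $\mathbb F_2^{E_\omega}$ in $\mathbb F_2^{E(X)}$. Let $G'$ be the subgraph of $H$ induced by the vertices $(v,z)$ with $z$ in this coset.

Then $G'$ is a lift of $G$. Its type classes on each side have sizes $\beta n'$ and $n'$, where $n'$ does not depend on $\omega$. Put one agent at $(u,F)$ for each left vertex $u$ of $G'$, with $F$ its neighborhood in $G'$. Number the $K=(\beta+m)n'$ agents in uniformly random order.

We use two facts.

**(i)** The probability that a given vertex of $H$ lies in $G'$ is the same for every $\omega$, because $|E_\omega|$ is constant.

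**(ii)** Any path in $H$ of length at most $m$ between vertices of $G'$ lies in $G'$. Indeed, its projection to $X$ repeats no edge. The $z$-coordinates of its ends thus differ on every edge used, so all these edges belong to $E_\omega$.

**Shares.** Consider a right vertex $\tilde x$ of $G'$ and an agent adjacent to it in $G'$. This agent sees only agents within $H$-distance $m-1$ of $\tilde x$. By (ii), their states are determined by the radius-$m$ ball of $\tilde x$ in $G'$. The agent's share of $\tilde x$, averaged over indices and seeds, is therefore determined by its position and this ball.

Fix $\tilde x\in H$ and a type-$0$ right vertex $x\in G$, with partner $u$ and radius-$m$ ball $\mathcal T$. Condition on $\tilde x$ lying in $G'$ and over $\omega(x)$. By (i), $\omega$ is uniform subject to its value at $x$. The ball of $\tilde x$ in $G'$ is the lift of $\omega(\mathcal T)$ at $\tilde x$.

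Let $\psi$ be an automorphism from Lemma 4, extended by the identity outside $\mathcal T$. Replacing $\omega$ by $\omega\psi$ preserves the conditional distribution and the ball, and it replaces $\omega(u)$ by $\omega(u')$. Thus the partner has the same expected share as each of $\lambda$ other agents. By feasibility, this share is at most $1/(\lambda+1)\le1/\beta$.

**Values.** Measure values in units of $\gamma^{2h}n'$. The matching gives $J(R^*)\ge\beta$. Under the rule, agents of nonzero type collect at most $m$ in total. Type-$0$ agents collect at most $m$ from sites of nonzero type, and at most $1$ in expectation from their partners. Hence

$$\delta_\alpha(L)\ge\gamma^{2h}\,\frac{\alpha\beta-2m-1}{\beta+m}\ge\frac\alpha4\gamma^{2h}.$$

Here $h=\Theta(m\log m)$ and $L=\Theta(m^2\log m)$, so $h=\Theta(\sqrt{L\log L})$. For a general radius, take the least $m$ for which $h(m-2)$ is at least that radius, and use the monotonicity of $\delta_\alpha$. ∎

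### A.5 Thm. 2: Lower Bounds at and above the Threshold

**Environment.** Fix $n\ge0$, a prime $q$, $d=q^3$, and a large multiple $N$ of $q$. There are *rows* $0,\dots,n+1$ of $N$ *posts* each, and *fields* $0,\dots,n$. Row $j$ faces fields $j-1$ and $j$, where these exist.

A field has $d$ batches of $N/q$ cells, and a cell has $q$ sites labeled by $\mathbb F_q$. Each site has its own state, pays $1$, and leads to a private absorbing state.

For each row and each batch of a field it faces, distribute the posts of the row among the cells of the batch, $q$ per cell. The $q$ posts of one row sent to one cell form a *block* $B$ attached to that cell. Give them distinct labels $t_{iB}\in\mathbb F_q$.

A start state consists of a post $i$ and offsets $\sigma_{iB}\in\mathbb F_q$, one for each block containing $i$. A private binary tree of depth $h-1=\lceil\log_2(2q)\rceil$ lets the agent choose a field that it faces and a shift $z\in\mathbb F_q$. One random transition then selects a uniform batch of that field. It moves the agent to site $z+\sigma_{iB}$ in the cell of its block $B$.

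Measure values in units of $\gamma^hN$. A *profile* specifies a field and a shift for every agent. Its *score* is the number of sites visited with positive probability, divided by $dN$. By Lemma 1, $J(R^*)$ is the largest score. Moreover, $J(\hat R)$ is at most the score of the profile that the agents choose under $\hat R$, with ties broken in a fixed way.

**Joint states.** We use two teams of size $K=(n+1)N$, with one agent per occupied post. One occupies rows $0,\dots,n$, and the other occupies rows $1,\dots,n+1$. Agents in common rows have the same indices.

In the *null* distribution, all offsets are independent and uniform. In the *planted* distribution,

$$\sigma_{iB}=a_B+b_Bt_{iB}-z_i,$$

where all $a_B,b_B,z_i\in\mathbb F_q$ are independent and uniform.

In the planted case, send the occupied rows to distinct fields and use the shifts $z_i$. Every block used with $b_B\ne0$ visits its whole cell. So, for either team,

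$$\mathbb E_{\rm planted}J(R^*)\ge(n+1)(1-1/q). \tag{13}$$

**Lemma 5.** *There is $c_0=c_0(n,q)>0$ such that, for large $N$, the blocks can be chosen so that the planted offsets at any set of at most $c_0N$ posts are independent and uniform.*

*Proof.* The offsets are a linear image of a uniform vector. If they are not uniform on a set of posts, some nonzero form $\sum\kappa_{iB}\sigma_{iB}$ supported on those posts vanishes identically. Then

$$\sum_B\kappa_{iB}=0\ \text{ for all }i,\qquad\sum_i\kappa_{iB}=\sum_i\kappa_{iB}t_{iB}=0\ \text{ for all }B.$$

Every post in the support has at least two nonzero coefficients, and every block in the support has at least three. Suppose that the support has $m$ posts, and reveal their at most $2dm$ block memberships one at a time. At least $4m/3$ of them fall in a block that already contains a revealed post.

Choose all distributions of posts into cells uniformly and independently. For a fixed set of $m\le N/(2q)$ posts, each such collision has conditional probability at most $mq/(N-m)\le2mq/N$. The failure probability is therefore at most

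$$\sum_{1\le m\le c_0N}\binom{(n+2)N}m4^{dm}\Big(\frac{2mq}N\Big)^{4m/3}\le\sum_{m\ge1}\Big(e(n+2)4^d(2q)^{4/3}c_0^{1/3}\Big)^m.$$

This is below $1$ for small $c_0$. ∎

**Lemma 6.** *Fix these blocks and either team. Suppose that each column of an always feasible $\hat R$ reads at most $c_0N$ states, including the agent's own. Let $y_jN$ be the expected number of agents that choose field $j$ under the null distribution. Then*

$$\mathbb E_{\rm planted}J(\hat R)\le\sum_{j=0}^n(1-e^{-y_j})+\frac{3(n+1)}q.$$

*Proof.* By Lemma 5, every sequence of answers to one agent's queries has the same probability under both distributions. The value $V_i$ depends only on that agent's state and column. Hence $\mathbb E_{\rm planted}J(\hat R)=\mathbb E_{\rm null}J(\hat R)$.

Fix a profile that sends $Y_jN$ agents to field $j$. A cell of that field receives $qY_j$ agents on average. By concavity, the field's expected null score is at most

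$$1-(1-1/q)^{qY_j}\le1-e^{-Y_j}+1/q.$$

The inequality uses $(1-1/q)^{qY}\ge e^{-Y}(1-Y/(q-1))$ and $Ye^{-Y}\le1/e$.

The score depends on $dK$ independent offsets, and each changes it by at most $1/(dN)$. By the bounded-differences inequality, it exceeds its mean by more than $(n+1)/q$ with probability at most $e^{-2dK/q^2}=e^{-2qK}$.

There are at most $(2q)^K$ profiles, and $(2qe^{-2q})^K\le1/q$. So, with probability at least $1-1/q$, every profile has score at most $\sum_j(1-e^{-Y_j})+2(n+1)/q$. No score ever exceeds $n+1$. Apply this to the profile chosen under $\hat R$, and use Jensen's inequality. ∎

At most $(1+4dq)^L$ posts have start states within distance $L$ of a given post's start states. Lemma 6 therefore applies to every rule of radius $L$ once $N$ is large.

*Proof for $\alpha>1-1/e$.* Take $n=0$ and the first team, so that $K=N$ and $y_0=1$. By Eqn. 13 and Lemma 6, the error is at least

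$$\gamma^h\big(\alpha-(1-1/e)-4/q\big).$$

For a large fixed $q$, this is a positive constant independent of $L$ and $K$. The bound holds for all rules that read at most $c_0K$ states. ∎

*Proof for $\alpha=1-1/e$.* Take $n=2L+1$ and a prime $q\in[1000n^2,2000n^2]$. Agents in row $L+1$ see neither row $0$ nor row $n+1$. Under the null distribution, the expected fraction $f$ of them that chooses field $L$ is thus the same for both teams.

Counting agents shows that $\sum_{j\le L}(y_j-1)$ equals $f$ for the first team and $f-1$ for the second. For one of the teams, Cauchy–Schwarz then gives $\sum_j(y_j-1)^2\ge1/(4n)$.

We have $y_j\in[0,2]$ and $\sum_jy_j=n+1$. On $[0,2]$, the second derivative of $1-e^{-y}$ is at most $-e^{-2}$. Expanding at $y=1$ gives

$$\sum_j(1-e^{-y_j})\le(n+1)(1-1/e)-\frac1{8e^2n}.$$

By Eqn. 13 and Lemma 6,

$$\delta_{1-1/e}(L)\ge\frac{\gamma^h}{n+1}\Big(\frac1{8e^2n}-\frac{4(n+1)}q\Big)\ge\frac{\gamma^h}{120\,n(n+1)}.$$

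Since $h=O(\log L)$, this is $L^{-O(1)}$. The proof of Theorem 2 is complete. ∎

### A.6 Prop. 1

*Proof.* Use the environment of Appendix A.5 with $n=0$, only row $0$, and $\mathbb Z_k$ in place of $\mathbb F_q$. At most $k$ agents can then visit each site. Set every $b_B=1$, so that the planted optimum is $1$.

Fix $\xi>0$, and choose $d$ with $2ke^{-2d\xi^2}\le\min\{\xi,1\}$. Replace the post–block incidence graph by a lift of large girth. We choose the girth so that the posts visible from any one post, together with their blocks, form a forest.

The character of the offsets with coefficients $\kappa_{iB}\in\mathbb Z_k$ has nonzero planted mean only if $\sum_B\kappa_{iB}=0$ for all $i$ and $\sum_i\kappa_{iB}=0$ for all $B$. Its support then has no leaf, so on a forest it is empty. The visible planted offsets are therefore uniform, and $\mathbb E_{\rm planted}J(\hat R)=\mathbb E_{\rm null}J(\hat R)$.

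Every profile has expected null score $1-(1-1/k)^k$. By bounded differences and a union bound, all scores are at most this value plus $\xi$, except with probability at most $(2ke^{-2d\xi^2})^K\le\xi$. Thus

$$\mathbb E_{\rm planted}J(\hat R)\le1-(1-1/k)^k+2\xi.$$

Take $3\xi=\alpha-1+(1-1/k)^k$ and $c=\gamma^h\xi$. Neither depends on $L$. ∎
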